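# The critical lattice size for sparse Fourier recovery from random rank-1 lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trigonometric polynomial with $s$ active frequencies in a candidate set $\Gamma\subset\mathbb Z^d$ can be reconstructed from $\mathcal O(\log|\Gamma|)$ random rank-1 lattices of size $M>cs$, for any fixed $c>2$. We ask what happens for smaller lattices. Throughout, $M$ is a prime larger than the expansion $N_\Gamma$ of $\Gamma$, and the polynomial is fixed before the lattices are drawn.

For arbitrary candidate sets, the critical size is $M=s$. For every fixed $c>1$, $\ell_1$ minimization succeeds with high probability using $\mathcal O(\log|\Gamma|)$ lattices. For $M=s$, there are candidate sets on which every method needs at least a constant times $s\log|\Gamma|/\log s$ lattices.

If $M>2N_\Gamma^2$, this transition does not occur. Then $\mathcal O((1+s/M)\log|\Gamma|)$ lattices suffice for every sparsity, so lattices far smaller than $s$ still achieve the sample complexity $\mathcal O(s\log|\Gamma|)$. The proof combines a golfing scheme that uses one lattice per step with the incidence theorems of Szemerédi–Trotter and Guth–Katz.

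## 1 Introduction

Reconstructing a function from few samples is possible when only a few of its basis coefficients are significant. We consider trigonometric polynomials

$$p(x)=\sum_{k\in\Gamma}\hat p_k\,\mathrm e^{2\pi\mathrm i k\cdot x},\qquad x\in\mathbb T^d,$$

and denote their space by $\Pi_\Gamma$. The finite candidate set $\Gamma\subset\mathbb Z^d$ is known, while the set $I\subset\Gamma$ of significant frequencies is not. We write

$$n:=|\Gamma|\ge2,\qquad s:=|I|\ge1,\qquad N_\Gamma:=\max_{k,j\in\Gamma}\|k-j\|_\infty,$$

and call $N_\Gamma$ the expansion of $\Gamma$.

With high probability, a fixed $s$-sparse polynomial can be recovered from $\mathcal O(s\log n)$ independent random samples [3, 4, 14]. Structured sampling sets have the further advantage of allowing fast Fourier transforms. In high dimensions, a standard choice is a union of rank-1 lattices

$$\Lambda(z,M):=\{jz/M \bmod 1:\ j=0,\dots,M-1\},\qquad z\in\{0,\dots,M-1\}^d .$$

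Each lattice sorts the frequencies into $M$ aliasing classes, and one FFT of length $M$ returns the sum of the coefficients in each class.

Kämmerer, Krahmer and Volkmer [12] showed that $\mathcal O(\log n)$ random lattices of size $M>cs$ suffice for any fixed $c>2$. Their method takes medians. It works because each candidate avoids all other active frequencies on more than half of the lattices. For known $I$, the condition $c>1$ is enough [11]. The later sublinear time methods of [8] also rely on isolating frequencies. Fewer classes per lattice than active frequencies are used in [13], but under a random model for $I$.

Isolation is not obviously necessary, since many small lattices can supply as many equations as a few large ones. This leads to our question: **how small can the lattices be made before the sample complexity $\mathcal O(s\log n)$ is lost?**

The theory of compressed sensing with blocks of measurements [1, 2] does not answer it. Its bounds depend on the worst possible block. A single lattice may put all active frequencies into one class, so these bounds ask for at least order $s\log n$ lattices. That is no better than keeping one node from each lattice. Recovery from radial lines has also been studied for continuous frequencies under separation conditions [6]. To our knowledge, no guarantee with $o(s)$ lattices was available for arbitrary unknown $I$ when $M\le 2s$. Table 1.1 summarizes the situation.

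| result | assumption | number of lattices |
|---|---|---|
| [3], one node per lattice | none | $\mathcal O(s\log n)$ |
| [12] | $M>cs$, fixed $c>2$ | $\mathcal O(\log n)$ |
| Theorem 1.1(a) | $M>cs$, fixed $c>1$ | $\mathcal O(\log n)$ |
| Theorem 1.1(b) | none | $\mathcal O((1+N_\Gamma s/M)\log n)$ |
| Theorem 1.1(c) | $M=s$, $\Gamma=\{0,\dots,M-1\}^d$, $d\ge2$ | $\Omega(s\log n/\log s)$ |
| Theorem 1.2 | $M>2N_\Gamma^2$ | $\mathcal O((1+s/M)\log n)$ |

*Table 1.1: Recovery of a fixed $s$-sparse polynomial from random rank-1 lattices of prime size $M>N_\Gamma$.*

We use the following setting throughout. The number $M>N_\Gamma$ is prime. The polynomial $p\in\Pi_\Gamma$, the set $I\subset\Gamma$ and $\delta\in(0,1)$ are fixed. The generating vectors $z_1,\dots,z_L$ are independent and uniformly distributed on $\{0,\dots,M-1\}^d$. We reconstruct by basis pursuit:

$$\text{minimize }\sum_{k\in\Gamma}|\hat q_k|\ \text{ over all } q\in\Pi_\Gamma \text{ with } q=p \text{ on }\bigcup_{\ell=1}^L\Lambda(z_\ell,M).\tag{1.1}$$

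We say that *recovery holds with constant $D$* if every minimizer $q$ satisfies

$$\max_{k\in\Gamma}|\hat q_k-\hat p_k|\le D\sum_{k\in\Gamma\setminus I}|\hat p_k|.$$

For $p\in\Pi_I$, this means that $p$ is the unique minimizer. The letter $C$ denotes an absolute constant.

**Theorem 1.1** (Critical lattice size).

**(a)** *If $M>s$ and $L\ge C(1-s/M)^{-3}\ln(2n/\delta)$, then recovery holds with constant $6/(1-s/M)$ with probability at least $1-\delta$.*

**(b)** *For every $s$, if $L\ge C(1+N_\Gamma s/M)\ln(2n/\delta)$, then recovery holds with constant $12$ with probability at least $1-\delta$.*

**(c)** *Let $\Gamma=\{0,\dots,M-1\}^d$ and $s=M^\nu$ for an integer $1\le\nu<d$. Suppose that some method recovers each polynomial with $s$ nonzero coefficients, all equal to one, from the $L$ random lattices with probability at least $3/4$. Then $L\ge s(d-\nu)/4$.*

The obstruction in (c) uses a candidate set that contains entire lines modulo $M$. Our main result shows that it disappears when the expansion is small.

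**Theorem 1.2** (Main Theorem). *Let $M>2N_\Gamma^2$ be prime. For every $s$, if*

$$L\ge C\Big(1+\frac sM\Big)\ln\frac{2n}\delta,$$

*then recovery holds with constant $12$ with probability at least $1-\delta$. In particular, for every prime with $2N_\Gamma^2<M\le s$, a total of $\mathcal O(s\ln(2n/\delta))$ samples suffices.*

Thus the dependent nodes of small lattices attain the classical bound for independent nodes, although an aliasing class contains $s/M$ active frequencies on average. For the grids $\{-32,\dots,32\}^d$ used in [12], any one prime $M>8192$ works for all dimensions and all sparsities. Proposition 2.7 gives a lower bound on $LM$ that is valid for every candidate set.

**Remark 1.3.** These results concern sample complexity. Solving (1.1) is more expensive than taking medians, and we have neither optimized the constants nor run numerical tests. Our success event may depend on the phases of the coefficients, whereas the one in [12] serves all of $\Pi_I$ at once.

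## 2 Reconstructing trigonometric polynomials from small random rank-1 lattices

### 2.1 Aliasing on random lattices – background and previous works

The aliasing classes of $z$ are the sets $B_i:=\{k\in\Gamma: k\cdot z\equiv i \pmod M\}$, $i=0,\dots,M-1$. The aliasing formula reads

$$\frac1M\sum_{j=0}^{M-1}p(jz/M)\,\mathrm e^{-2\pi\mathrm i\,ij/M}=\sum_{k\in B_i}\hat p_k .$$

Let $\mathcal R\subset\mathbb C^\Gamma$ be the span of the indicator vectors of all aliasing classes of $z_1,\dots,z_L$. Then $q$ is feasible for (1.1) exactly when $\hat q-\hat p$ is orthogonal to $\mathcal R$.

For a single random $z$, let $\xi_{kj}$ be the indicator of the event that $k$ and $j$ lie in the same class. For a vector $r$ and a set $P$, we write $r(P):=\sum_{j\in P}r_j$. Vectors defined on subsets of $\Gamma$ are extended by zero. We put $\operatorname{sgn}x:=x/|x|$ for complex $x\ne0$, and $\operatorname{sgn}0:=0$.

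The analysis in [11, 12] uses $\mathbb E\xi_{kj}=1/M$ for $j\ne k$. We also need the dependence between these variables. For $k\in\Gamma$, let $\mathcal P_k$ be the partition of $\Gamma\setminus\{k\}$ by the lines modulo $M$ through $k$. That is, $j$ and $j'$ belong to the same part if $j-k$ and $j'-k$ are linearly dependent modulo $M$.

**Lemma 2.1.** *For $P\in\mathcal P_k$, all $\xi_{kj}$ with $j\in P$ equal one random variable $\xi_P$. The variables $\xi_P$, $P\in\mathcal P_k$, have mean $1/M$ and are pairwise independent. Each part has at most $N_\Gamma$ elements.*

*Proof.* Since $M>N_\Gamma$, each difference $j-k$ is nonzero modulo $M$. A nonzero linear form in $z$ is uniformly distributed. Proportional forms vanish simultaneously, and two linearly independent forms are jointly uniform.

Along a line modulo $M$, some coordinate is injective. It takes at most $N_\Gamma+1$ values on $\Gamma$, one of them at $k$. ∎

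**Remark 2.2.** The factor two in [12] is intrinsic to the median. Take $\Gamma=\{0,\dots,M-1\}^2$ and $I=\{(j,0):0\le j<s\}$ with unit coefficients, where $M/2+1<s\le M$. At the inactive frequency $(0,1)$, the aliased coefficient equals one with probability at least $(1-1/M)s/M>1/2$. The median is therefore wrong with probability tending to one as $L\to\infty$.

We will use Freedman's inequality [7]. If real martingale differences $X_\ell$ satisfy $|X_\ell|\le R$, and their conditional variances sum to at most $W$, then

$$\mathbb P\Big(\Big|\sum_\ell X_\ell\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2W+2Rt/3}\Big).\tag{2.1}$$

### 2.2 New approach and reconstruction guarantee

We construct vectors in $\mathcal R$ that nearly take prescribed values on $I$ and have modulus less than one elsewhere. As in the golfing scheme of Gross [9] and Candès and Plan [3], we repeatedly correct a residual using fresh samples.

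Here each step uses only one lattice and processes a clipped residual. Progress is measured by a weighted hyperbolic cosine potential, a type of potential familiar from vector balancing [16]. The correction matrix is left unspecified at first, subject to the following conditions.

**Definition 2.3.** A *weight* is a function $\omega:\Gamma\to\{0\}\cup[1,\infty)$ whose support $J$ contains $I$. We put $\omega_k^+:=\max(\omega_k,1)$.

Let $G=G(z)\in\mathbb R^{\Gamma\times J}$ have columns that are constant on the aliasing classes of $z$, and put $\bar G:=\mathbb EG$. For $\tau\ge1$ and $0<\varepsilon\le1/2$, we call $G$ *$(\tau,\varepsilon)$-admissible* if the following hold.

**(G1)** For $k\in J$, both $\sum_{j\in J\setminus\{k\}}|\bar G_{kj}|\omega_j$ and $\sum_{j\in J\setminus\{k\}}|\bar G_{jk}|\omega_j$ are at most $(\bar G_{kk}-\frac12)\omega_k$.

**(G2)** For $k\in\Gamma\setminus J$, we have $\sum_{j\in J}|\bar G_{kj}|\omega_j\le\frac12-\varepsilon$.

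**(G3)** For all $r\in\mathbb C^J$ with $|r_j|\le\omega_j$, and all $k\in\Gamma$,

$$|(Gr)_k|\le\tau,\qquad \mathbb E|(Gr)_k|^2\le\tau(\omega_k^+)^2,\qquad\sum_{j\in J}\mathbb E|(Gr)_j|^2\le\tau\|r\|_2^2.$$

For $r\in\mathbb C^J$, we define the clipped vector $\tilde r$ and the potential $\Phi$ by

$$\tilde r_k:=\min(|r_k|,\omega_k)\operatorname{sgn}r_k,\qquad\Phi(r):=\sum_{k\in J}\omega_k^2\Big(\cosh\frac{|r_k|}{\omega_k}-1\Big).$$

Note that $\|\tilde r\|_2^2\le\|r\|_2^2\le2\Phi(r)$.

**Lemma 2.4** (One step). *Let $G$ be $(\tau,\varepsilon)$-admissible and $\eta:=\varepsilon/(40\tau)$. For every $r\in\mathbb C^J$,*

$$\mathbb E\,\Phi\big(r-\eta(G\tilde r)|_J\big)\le\Big(1-\eta\Big(\frac12-\frac\varepsilon8\Big)\Big)\Phi(r).$$

*Proof.* On $\mathbb C=\mathbb R^2$, the Hessian of $\cosh|x|$ has eigenvalues $\cosh|x|$ and $\sinh|x|/|x|\le\cosh|x|$. For $|y|\le1$, Taylor's formula therefore gives

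$$\cosh|x-y|\le\cosh|x|-\sinh|x|\operatorname{Re}\big(\overline{\operatorname{sgn}x}\,y\big)+\frac{\mathrm e}2|y|^2\cosh|x|.\tag{2.2}$$

We apply this to $x=r_k/\omega_k$ and $y=\eta(G\tilde r)_k/\omega_k$, which is allowed since $\eta\tau\le1$. We then multiply by $\omega_k^2$, sum over $k\in J$ and take expectations.

Put $a_k:=|r_k|/\omega_k$, $f:=\sinh$ and $g(a):=\min(a,1)$. The first order term is at most $-\eta\Delta$, where

$$\Delta:=\sum_k\bar G_{kk}\omega_k^2f(a_k)g(a_k)-\sum_{k\ne j}\omega_k\omega_j|\bar G_{kj}|f(a_k)g(a_j).$$

The nonnegative functions $U(a):=\int_0^agf'$ and $V(a):=\int_0^afg'$ satisfy $U+V=fg$. Since $g$ is nondecreasing,

$$U(a)+V(a')-f(a)g(a')=\int_{a'}^a\big(g(t)-g(a')\big)f'(t)\,\mathrm dt\ge0.$$

Using this and both bounds in (G1), we see that the second sum in $\Delta$ is at most $\sum_k(\bar G_{kk}-\frac12)\omega_k^2f(a_k)g(a_k)$.

Moreover, $f(a)g(a)\ge\cosh a-1$. For $a\le1$ this follows from $\int_0^a\sinh\le a\sinh a$, and for $a\ge1$ from $\cosh a-\sinh a\le1$. Hence $\Delta\ge\Phi(r)/2$.

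In the second order term of (2.2), we write $\cosh a_k=(\cosh a_k-1)+1$. By (G3), this term is at most

$$\frac{\mathrm e}2\eta^2\tau\big(\Phi(r)+\|\tilde r\|_2^2\big)\le5\eta^2\tau\,\Phi(r)=\frac{\eta\varepsilon}8\Phi(r).\qquad∎$$

**Lemma 2.5** (Dual certificates). *Suppose that a $(\tau,\varepsilon)$-admissible matrix exists and that*

$$L\ge1280\,\tau\varepsilon^{-2}\ln(2n/\delta).\tag{2.3}$$

*Fix $\sigma\in\mathbb C^I$ with $\|\sigma\|_\infty\le1$. With probability at least $1-\delta/(2n)$, there is $w\in\mathcal R$ such that*

$$|w_k-\sigma_k|\le\frac\varepsilon{8s}\quad(k\in I),\qquad|w_k|\le1-\varepsilon\quad(k\in\Gamma\setminus I).$$

*Proof.* With $\eta$ as in Lemma 2.4, put $T:=\eta L$ and $b:=T(\frac12-\frac\varepsilon4)\ge3T/8$. By (2.3), we have $\varepsilon T\ge32\ln(2n/\delta)>22$. Starting from $r^0:=b\sigma\in\mathbb C^J$, define

$$u^\ell:=\eta\,G(z_\ell)\tilde r^{\ell-1},\qquad r^\ell:=r^{\ell-1}-u^\ell|_J,\qquad w:=\frac1b\sum_{\ell=1}^Lu^\ell.$$

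Then $w\in\mathcal R$ and $w|_J-\sigma=-r^L/b$.

*Frequencies in $J$.* For $\omega_k\ge1$, the power series gives $\omega_k^2(\cosh(b/\omega_k)-1)\le\cosh b-1$. Thus $\Phi(r^0)\le s\mathrm e^b/2$. Since $z_\ell$ is independent of $r^{\ell-1}$, Lemma 2.4 yields

$$\mathbb E\|r^L\|_2^2\le2\,\mathbb E\Phi(r^L)\le s\,\mathrm e^{b-T(1/2-\varepsilon/8)}=s\,\mathrm e^{-\varepsilon T/8}.$$

By Markov's inequality, $\|r^L\|_2\le1/s$ except with probability at most $s^3\mathrm e^{-\varepsilon T/8}$. Since $b\ge8/\varepsilon$, this bound implies $|w_k-\sigma_k|\le\varepsilon/(8s)$ on all of $J$. In particular, $|w_k|\le1-\varepsilon$ on $J\setminus I$.

*Frequencies outside $J$.* Fix $k\notin J$. By (G2), the conditional means of the $u^\ell_k$ have a sum of modulus at most $T(\frac12-\varepsilon)$.

By (G3), we can apply (2.1) to the real and imaginary parts of the centered variables with

$$R=2\eta\tau=\varepsilon/20,\qquad W=L\eta^2\tau=\varepsilon T/40,\qquad t=\varepsilon T/6.$$

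The centered sum therefore has modulus at most $\varepsilon T/4$, except with probability at most $4\mathrm e^{-\varepsilon T/2}$. Outside this exceptional event,

$$|w_k|\le\frac{1/2-3\varepsilon/4}{1/2-\varepsilon/4}\le1-\varepsilon.$$

The total failure probability is at most $(s^3+4n)\mathrm e^{-\varepsilon T/8}\le5n^3(\delta/(2n))^4\le\delta/(2n)$. ∎

**Theorem 2.6.** *If a $(\tau,\varepsilon)$-admissible matrix exists and $L$ satisfies (2.3), then recovery holds with constant $3/\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We apply Lemma 2.5 to the $s$ unit vectors of $\mathbb C^I$ and to $\sigma:=(\operatorname{sgn}\hat p_k)_{k\in I}$. Since $s+1\le2n$, all these certificates exist with probability at least $1-\delta$.

Let $q$ be a minimizer, and put $v:=\hat q-\hat p$ and $I^c:=\Gamma\setminus I$. The vector $v$ is orthogonal to every certificate. The certificates for the unit vectors give $\|v_I\|_\infty\le\frac\varepsilon8\|v_I\|_\infty+\|v_{I^c}\|_1$, so

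$$\|v\|_\infty\le\tfrac87\|v_{I^c}\|_1.\tag{2.4}$$

The certificate for $\sigma$ then gives

$$\Big|\sum_{k\in I}\overline{\sigma_k}v_k\Big|\le\frac\varepsilon8\|v_I\|_\infty+(1-\varepsilon)\|v_{I^c}\|_1\le\Big(1-\frac{6\varepsilon}7\Big)\|v_{I^c}\|_1.$$

By minimality,

$$0\ge\|\hat p+v\|_1-\|\hat p\|_1\ge\operatorname{Re}\sum_{k\in I}\overline{\sigma_k}v_k+\|v_{I^c}\|_1-2\|\hat p_{I^c}\|_1.$$

Hence $\|v_{I^c}\|_1\le\frac7{3\varepsilon}\|\hat p_{I^c}\|_1$, and (2.4) completes the proof. ∎

### 2.3 The critical lattice size

To prove Theorem 1.1(a), we discard the overfull aliasing classes. Two distinct frequencies then share a retained class with a probability between $0$ and $1/M$. Subtracting the midpoint $1/(2M)$ halves the worst possible interference, and this moves the threshold from $2s$ to $s$.

*Proof of Theorem 1.1(a).* Put $\alpha:=1-s/M$ and $\omega:=\mathbf 1_I$. Let $\chi_k$ indicate that the class of $k$ contains at most $1+2/\alpha$ elements of $I$. Define

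$$G_{kj}:=\chi_k\xi_{kj}-\frac1{2M},\qquad k\in\Gamma,\ j\in I.$$

The columns are constant on aliasing classes, and $|\bar G_{kj}|\le1/(2M)$ for $k\ne j$. For $k\in I$, Markov's inequality gives $\mathbb P(\chi_k=0)\le\alpha/2$. Therefore

$$\bar G_{kk}-\frac12\ge\frac{1-\alpha}2-\frac1{2M}=\frac{s-1}{2M}.$$

This proves (G1). Since $s/(2M)=\frac12-\frac\alpha2$, condition (G2) holds with $\varepsilon=\alpha/2$.

Every row satisfies $\sum_j|G_{kj}|\le1+2/\alpha+1/2\le7/(2\alpha)$. By the Cauchy–Schwarz inequality,

$$|(Gr)_k|^2\le\frac7{2\alpha}\sum_{j\in I}|G_{kj}||r_j|^2.$$

Both $\mathbb E\sum_{j\in I}|G_{kj}|$ and $\mathbb E\sum_{k\in I}|G_{kj}|$ are at most $1+s/M+1/2\le5/2$. Thus (G3) holds with $\tau=9/\alpha$, and Theorem 2.6 applies. ∎

The lower bound uses a version of the classical Dirac comb example, cf. [4].

*Proof of Theorem 1.1(c).* Choose $a\in\{0,\dots,M-1\}^{d-\nu}$ uniformly at random. Let $p$ have unit coefficients on $\{0,\dots,M-1\}^\nu\times\{a\}$ and no others.

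If one of the first $\nu$ components of $z_\ell$ is nonzero, every class contains exactly $M^{\nu-1}$ active frequencies. The samples on that lattice then do not depend on $a$.

The number $X$ of remaining lattices has mean $L/s$. The samples on each of them depend on $a$ only through one linear form modulo $M$. Given generating vectors with $X<d-\nu$, there are at most $M^{d-\nu-1}$ possible data vectors, so any method identifies $a$ with probability at most $1/M$. By Markov's inequality,

$$\frac34\le\mathbb P(X\ge d-\nu)+\frac1M\le\frac L{s(d-\nu)}+\frac12.\qquad∎$$

A standard counting argument gives a weaker bound that holds for all candidate sets.

**Proposition 2.7.** *Suppose that some method recovers each polynomial $\sum_{k\in I}\mathrm e^{2\pi\mathrm ik\cdot x}$, where $I\subset\Gamma$ and $|I|=s$, with probability at least $1/2$. Then*

$$LM\ge\frac{s\ln(n/s)-\ln2}{1+\ln(1+s/M)}.$$

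*Proof.* Each lattice yields $M$ nonnegative integers with sum $s$. There are at most $\binom{s+M}M\le(\mathrm e(1+s/M))^M$ such vectors. Averaging over $I$ gives $(\mathrm e(1+s/M))^{ML}\ge\frac12\binom ns\ge\frac12(n/s)^s$. ∎

For $n\ge s^2$, $M\le s$ and fixed $\delta\le1/2$, the number of lattices in Theorem 1.2 is therefore optimal among all methods up to a factor $\mathcal O(1+\ln(s/M))$.

## 3 Lattices smaller than the sparsity

### 3.1 Points and lines – background and previous works

When $s\gg M$, we must rely on averaging over the lattices. By Lemma 2.1, the variance of the aliasing error at $k$ is large only if the lines through $k$ carry many active frequencies. This can happen for particular $k$, such as the center of a star. Incidence geometry will show that there are few such frequencies, and we will give them larger weights.

We write $\lesssim$ for inequalities up to an absolute constant. Consider $a$ points and $l$ lines. We use two published results.

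**Szemerédi–Trotter [17].** In $\mathbb R^2$, and hence in $\mathbb R^d$ by generic projection,

$$\#\text{incidences}\lesssim(al)^{2/3}+a+l.\tag{3.1}$$

Consequently, for $t\ge2$,

$$\#\{\text{lines containing at least $t$ of the $a$ points}\}\lesssim a^2/t^3+a/t.\tag{3.2}$$

**Guth–Katz [10]**, in the form stated in [15, Theorem 1]. In $\mathbb R^3$, if no plane contains more than $b$ of the lines, then

$$\#\text{incidences}\lesssim a^{1/2}l^{3/4}+a^{2/3}l^{1/3}b^{1/3}+a+l.\tag{3.3}$$

### 3.2 Sample complexity

#### 3.2.1 Using a general weight

Fix $\kappa:=1/32$. For $\theta\ge4$ and $\omega:\Gamma\to[0,\infty)$, define

$$\varphi(x):=\min(x^2,\theta x),\qquad H_k(\omega):=\sum_{P\in\mathcal P_k}\varphi(\omega(P)).$$

**Lemma 3.1.** *Suppose that a weight $\omega$ satisfies, for all $k\in\Gamma$,*

$$H_k(\omega)\le\kappa\theta M\omega_k^+,\qquad\sum_j\omega_j^2\le\kappa\theta M,\qquad\omega_k\le\theta/4.\tag{3.4}$$

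*Then a $(4\theta,1/4)$-admissible matrix exists.*

*Proof.* Let $\chi_k$ indicate that the class $B$ containing $k$ has $\omega(B)\le\theta$. With $\mu:=M/(M-1)\le2$, put

$$G_{kj}:=\mu\chi_k\Big(\xi_{kj}-\frac1M\Big).$$

Without $\chi_k$, this is the usual bias correction for count-min sketches [5]. The columns are constant on aliasing classes, and $G_{kk}=\chi_k$. Since nonzero weights are at least one, (3.4) also gives $\omega(\Gamma)\le\kappa\theta M$.

*Probability of discarding a class.* Fix $k$. Call $P\in\mathcal P_k$ heavy if $\omega(P)>\theta$, and light otherwise. If $\chi_k=0$, then either $\xi_P=1$ for a heavy part, or

$$\sum_{P\text{ light}}\omega(P)\Big(\xi_P-\frac1M\Big)>\theta-\frac\theta4-\kappa\theta\ge\frac\theta2.$$

A union bound, Lemma 2.1 and Chebyshev's inequality give

$$\pi_k:=\mathbb P(\chi_k=0)\le\frac{4H_k(\omega)}{\theta^2M}\le\frac{4\kappa\omega_k^+}\theta\le\kappa.\tag{3.5}$$

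*Row sums.* Let $|r_j|\le\omega_j$ for all $j$. If $\chi_k=1$, then $\xi_P=0$ for every heavy part. Hence

$$(Gr)_k=\chi_kr_k+\mu\chi_k(Z-Y),\tag{3.6}$$

where

$$Z:=\sum_{P\text{ light}}r(P)\Big(\xi_P-\frac1M\Big),\qquad Y:=\frac1M\sum_{P\text{ heavy}}r(P).$$

By Lemma 2.1 and (3.4), we have $\mathbb EZ=0$, $\mathbb E|Z|^2\le\kappa\theta\omega_k^+$ and $|Y|\le\kappa\omega_k^+$. Thus

$$|\mathbb E\chi_kZ|=|\mathbb E(1-\chi_k)Z|\le\big(\pi_k\,\mathbb E|Z|^2\big)^{1/2}\le2\kappa\omega_k^+.$$

Choosing $r_j=\omega_j\operatorname{sgn}\bar G_{kj}$ yields

$$\sum_{j\in J\setminus\{k\}}|\bar G_{kj}|\omega_j\le6\kappa\omega_k^+.\tag{3.7}$$

Since $6\kappa\le1/4$, this proves (G2).

*Column sums.* For $j,k\in J$, we have $\chi_k\xi_{kj}=\chi_j\xi_{jk}$, so $\bar G_{jk}-\bar G_{kj}=\mu(\pi_j-\pi_k)/M$. By (3.4), (3.5) and (3.7),

$$\sum_{j\in J\setminus\{k\}}|\bar G_{jk}|\omega_j\le6\kappa\omega_k+\frac{8\kappa}{\theta M}\sum_j(\omega_j+\omega_k)\omega_j\le(6\kappa+16\kappa^2)\omega_k\le7\kappa\omega_k.$$

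As $\bar G_{kk}-\frac12\ge\frac12-\kappa\ge7\kappa$, condition (G1) follows.

*Moments.* By the definition of $\chi_k$, we have $|(Gr)_k|\le2(\theta+\kappa\theta)\le4\theta$. From (3.6) and $\theta\ge4$,

$$\big(\mathbb E|(Gr)_k|^2\big)^{1/2}\le\big(1+2\sqrt{\kappa\theta}+2\kappa\big)\omega_k^+\le\sqrt\theta\,\omega_k^+.$$

Finally, a retained class contains at most $\theta$ elements of $J$. Therefore

$$\sum_{k\in J}|(Gr)_k|^2\le4\theta\sum_{i=0}^{M-1}\Big|r(B_i)-\frac{r(J)}M\Big|^2=4\theta\sum_{j,j'\in J}\Big(\xi_{jj'}-\frac1M\Big)r_j\overline{r_{j'}}.$$

The right-hand side has expectation $4\theta(1-1/M)\|r\|_2^2$. This proves (G3). ∎

*Proof of Theorem 1.1(b).* For $\omega=\mathbf 1_I$, Lemma 2.1 gives $H_k(\omega)\le N_\Gamma s$. Thus (3.4) holds with $\theta=\max(4,32N_\Gamma s/M)$. Now apply Lemma 3.1 and Theorem 2.6. ∎

#### 3.2.2 Counting collinear frequencies

From now on, assume $M>2N_\Gamma^2$ and put $Q:=N_\Gamma+1$, so that $Q^2\le2M$.

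For $k,j,j'\in\Gamma$, the $2\times2$ minors of $(j-k,\,j'-k)$ have modulus at most $2N_\Gamma^2<M$. They vanish modulo $M$ only if they vanish as integers. Hence $\mathcal P_k$ is the partition by the *real* lines through $k$.

A real line contains at most $Q$ points of $\Gamma$, and a real plane contains at most $Q^2$. Indeed, they project injectively onto one or two suitable coordinates, respectively.

**Lemma 3.2.** *Let $S\subset\Gamma$ with $|S|=a$, and let $2\le t\le Q$. The number $l$ of lines containing at least $t$ points of $S$ satisfies*

$$l\lesssim\frac{a^2}{t^4}+\frac{aQ^2}{t^3}.$$

*Proof.* Map $S$ to $\mathbb R^3$ by a generic linear map. It preserves the affine independence of every subset of at most four points. Thus the $l$ lines remain distinct, and every plane contains at most $Q^2$ image points.

By (3.2) and $t\le Q$, every plane contains $\mathcal O(Q^4/t^3)$ of the lines. Now (3.3) gives

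$$tl\lesssim a^{1/2}l^{3/4}+a^{2/3}l^{1/3}Q^{4/3}t^{-1}+a+l.$$

If $t$ exceeds a sufficiently large absolute constant, the last term can be absorbed on the left. This yields $l\lesssim a^2/t^4+aQ^2/t^3+a/t$, and $a/t\le aQ^2/t^3$. For the remaining $t$, use $l\le a^2$. ∎

**Lemma 3.3.** *Let $S,K\subset\Gamma$ with $|S|=a$ and $|K|=m\ge1$, and let $h>0$. Then*

$$\frac1m\sum_{k\in K}H_k(h\mathbf 1_S)\lesssim h^2a+m^{-1/3}\Big(h^2a^{4/3}+\theta^{1/3}h^{5/3}\big(a^{2/3}Q^{4/3}+aQ^{2/3}\big)\Big).$$

*Proof.* Lines containing exactly one point of $S$ contribute at most $h^2a$.

Let $t$ run through the powers of two with $2\le t\le\min(a,Q)$. Let $l_t$ count the lines containing at least $t$ and fewer than $2t$ points of $S$. Let $u_t$ be the average number of these lines through a point of $K$. Since $\varphi(2x)\le4\varphi(x)$, it remains to estimate $\sum_tu_t\varphi(ht)$.

Distinct lines through $k$ are disjoint away from $k$, so $u_t\le2a/t$. Each line contains at most $Q$ points of $K$, so $u_t\le Ql_t/m$. Combining these bounds with (3.1) gives

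$$u_t\lesssim l_t^{2/3}m^{-1/3}+\min\Big(\frac at,\frac{l_t}m\Big)+\min\Big(1,\frac{Ql_t}m\Big).\tag{3.8}$$

In the first two terms of (3.8), we insert Lemma 3.2 and treat its two summands separately. For the summand $a^2/t^4$, we use $\varphi(ht)\le h^2t^2$ and obtain

$$h^2\sum_t\Big(\frac{a^{4/3}}{m^{1/3}t^{2/3}}+\min\Big(at,\frac{a^2}{mt^2}\Big)\Big)\lesssim\frac{h^2a^{4/3}}{m^{1/3}}.$$

For the summand $aQ^2/t^3$, we use $\varphi(ht)\le\theta^{1/3}(ht)^{5/3}$ and obtain

$$\theta^{1/3}h^{5/3}\sum_t\Big(\frac{(aQ^2)^{2/3}}{(mt)^{1/3}}+\min\Big(at^{2/3},\frac{aQ^2}{mt^{4/3}}\Big)\Big)\lesssim\theta^{1/3}h^{5/3}\,\frac{a^{2/3}Q^{4/3}+aQ^{2/3}}{m^{1/3}}.$$

In these two estimates, the sums of minima decay geometrically on both sides of $t=(a/m)^{1/3}$ and $t=Q/\sqrt m$, respectively.

It remains to treat the last term of (3.8). The values $t\le\sqrt a$ contribute at most $\sum_{t\le\sqrt a}h^2t^2\lesssim h^2a$.

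For $t>\sqrt a$, estimate (3.2) gives $l_t\lesssim a/t$. We use $\min(1,x)\le x^{1/3}$, and note that the largest $t$ satisfies $t^{4/3}\le Qa^{1/3}$. These values therefore contribute at most a constant times

$$\theta^{1/3}h^{5/3}\Big(\frac{Qa}m\Big)^{1/3}\sum_tt^{4/3}\lesssim\theta^{1/3}h^{5/3}\,\frac{a^{2/3}Q^{4/3}}{m^{1/3}}.\qquad∎$$

#### 3.2.3 Choosing the weight

We start with $\mathbf 1_I$ and increase the weight wherever the first condition of (3.4) fails. Each increase may create new violations. Lemma 3.3 shows that the process nevertheless stays bounded.

**Lemma 3.4.** *Let $M>2N_\Gamma^2$ and $\bar s:=\max(s,M)$. There is an absolute constant $A\ge4$ such that some weight satisfies (3.4) with $\theta:=A\bar s/M$.*

*Proof.* Let $\Omega$ be the set of weights with

$$|\{k:\omega_k\ge x\}|\le2\bar s\,x^{-3}\qquad\text{for all }x\ge1.$$

By integration, every $\omega\in\Omega$ satisfies

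$$\sum_k\omega_k\le3\bar s,\qquad\sum_k\omega_k^2\le6\bar s.\tag{3.9}$$

*Averages of $H_k$.* Fix $\omega\in\Omega$ and a set $K\subset\Gamma$ of $m\ge1$ points. For $i\ge0$, put $S_i:=\{k:2^i\le\omega_k<2^{i+1}\}$. We apply Lemma 3.3 to $S_i$ with $h=2^{i+1}$ and $a\le2\bar s\,8^{-i}$. Since $Q^2\le2M\le2\bar s$, its four terms satisfy

$$h^2a\lesssim2^{-i}\bar s,\qquad h^2a^{4/3}\lesssim4^{-i}\bar s^{4/3},$$

$$\theta^{1/3}h^{5/3}a^{2/3}Q^{4/3}\lesssim2^{-i/3}A^{1/3}\bar s^{4/3},\qquad\theta^{1/3}h^{5/3}aQ^{2/3}\lesssim2^{-4i/3}A^{1/3}\bar s^{4/3}.$$

The function $\sqrt\varphi$ is increasing and concave, and vanishes at zero, so it is subadditive. By Minkowski's inequality, the map $\omega\mapsto(\sum_{k\in K}H_k(\omega))^{1/2}$ is monotone and subadditive. As $\omega\le\sum_i2^{i+1}\mathbf 1_{S_i}$ and $\sum_i2^{-i/6}<\infty$, we obtain

$$\frac1m\sum_{k\in K}H_k(\omega)\le C_1A^{1/3}\,\bar s\,\max\big(1,(\bar s/m)^{1/3}\big),\tag{3.10}$$

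with an absolute constant $C_1$ that does not depend on $A$.

*Few frequencies need a large weight.* Choose $A\ge12/\kappa$ such that $C_1A^{1/3}\le\kappa A/2$, and put

$$y_k(\omega):=\frac{H_k(\omega)}{\kappa\theta M}=\frac{H_k(\omega)}{\kappa A\bar s}.$$

Let $x\ge1$. If $K=\{k:y_k(\omega)\ge x\}$ has $m\ge1$ elements, then (3.10) gives $x\le\frac12\max(1,(\bar s/m)^{1/3})$. Consequently,

$$|\{k:y_k(\omega)\ge x\}|\le\bar s\,x^{-3}.\tag{3.11}$$

Moreover, $\varphi(x)\le\theta x$ and (3.9) give

$$y_k(\omega)\le\frac{3\bar s}{\kappa M}\le\frac\theta4.\tag{3.12}$$

*Iteration.* Define

$$\Psi(\omega)_k:=\begin{cases}y_k(\omega)&\text{if }y_k(\omega)>1,\\ \mathbf 1_I(k)&\text{otherwise.}\end{cases}$$

This map is monotone, and it maps $\Omega$ into $\Omega$ by (3.11). Since $\mathbf 1_I\in\Omega$ and $\Psi(\mathbf 1_I)\ge\mathbf 1_I$, the iterates $\omega^{(i)}:=\Psi^i(\mathbf 1_I)$ increase. By (3.12), they converge to a weight $\omega\le\theta/4$.

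Each iterate satisfies $y_k(\omega^{(i)})\le\max(1,\omega^{(i+1)}_k)$. By continuity, $y_k(\omega)\le\omega_k^+$, which is the first condition of (3.4). Finally, (3.9) passes to the limit and gives $\sum_k\omega_k^2\le6\bar s\le\kappa\theta M$. ∎

*Proof of Theorem 1.2.* Lemmas 3.4 and 3.1 provide a $(4\theta,1/4)$-admissible matrix with $\theta=A\max(1,s/M)$. Theorem 2.6 gives the assertion. ∎

**Remark 3.5.** The weight and the certificates depend on $I$, but they occur only in the proof. The reconstruction (1.1) needs neither $I$ nor $s$.

For $M\le s$ and $\sqrt{M/2}\le N_\Gamma<M-1$, we have only the upper bound of Theorem 1.1(b). Lines modulo $M$ need not be real lines in this range, and we leave the optimal number of lattices there open.

## References

[1] B. Adcock, C. Boyer, S. Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. arXiv:1806.03789.

[2] J. Bigot, C. Boyer, P. Weiss. An analysis of block sampling strategies in compressed sensing. *IEEE Trans. Inform. Theory* 62, 2016.

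[3] E. J. Candès, Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[4] E. J. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory* 52, 2006.

[5] F. Deng, D. Rafiei. New estimation algorithms for streaming data: Count-min can do more. Manuscript, 2007.

[6] C. Dossal, V. Duval, C. Poon. Sampling the Fourier transform along radial lines. arXiv:1612.06752.

[7] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[8] C. Gross, M. Iwen, L. Kämmerer, T. Volkmer. Sparse Fourier transforms on rank-1 lattices for the rapid and low-memory approximation of functions of many variables. arXiv:2012.09889.

[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

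[10] L. Guth, N. H. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.* 181, 2015.

[11] L. Kämmerer. Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform. arXiv:1703.07230.

[12] L. Kämmerer, F. Krahmer, T. Volkmer. A sample efficient sparse FFT for arbitrary frequency candidate sets in high dimensions. arXiv:2006.13053.

[13] S. Pawar, K. Ramchandran. FFAST: an algorithm for computing an exactly $k$-sparse DFT in $O(k\log k)$ time. *IEEE Trans. Inform. Theory* 64, 2018.

[14] H. Rauhut. Random sampling of sparse trigonometric polynomials. *Appl. Comput. Harmon. Anal.* 22, 2007.

[15] M. Sharir, N. Solomon. Incidences between points and lines in three dimensions. arXiv:1501.02544.

[16] J. Spencer. Balancing games. *J. Combin. Theory Ser. B* 23, 1977.

[17] E. Szemerédi, W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica* 3, 1983.
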